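# Analysis of Induced Labeling Functions for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two domains that label instances by the same rule may label features differently, because a representation merges instances in different proportions in each domain. How many values must a representation take in order to keep a common labeling function? Binning the density ratio or the label probability into $N$ values leaves a gap of order $1/N$ between the two induced labeling functions. We show that for binary labels the optimal worst-case gap is $(1+o(1))/(3N^2)$, with no smoothness assumptions. If the density ratio and the label probabilities have a joint density, finitely many values remove the gap altogether. The multiclass worst case is different. The quadratic rate already fails for three labels. For every fixed number of labels the exponent stays above one, but it tends to one as labels are added.

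## 1 Introduction

Suppose that two hospitals would give the same diagnosis to any patient, and that we summarize each patient by one of a few categories. Within a category the hospitals see different mixtures of patients, so their rates of diagnosis differ. A learner who sees only the categories will conclude that the hospitals follow different rules.

The same thing happens in the theory of domain adaptation. Ben-David, Blitzer, Crammer and Pereira [3] assume a labeling function $f$ shared by a source and a target domain, an assumption usually called covariate shift. They average $f$ over the instances with given features to obtain an *induced* labeling function $\tilde f$, and they use one $\tilde f$ for both domains. But the average depends on the domain. This is now a recognized cause of failure in adaptation [9, 14], and Tasche [13] showed that a representation which preserves covariate shift for every target must be a sufficient statistic.

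In the setting of [3], however, the representation is chosen for one particular target. We ask how small it can then be while keeping $\tilde f$ well defined, exactly or approximately. The standard construction makes a sufficient statistic nearly constant on each cell of a partition. We find that it is much better to build cells within which the differences between the domains cancel. For binary labels we determine the optimal rate and its leading constant. For more labels we prove that the rate changes, although we do not determine the new exponents exactly.

The next section defines the gap between induced labeling functions. Section 3 proves the upper bounds and settles the binary case, and section 4 discusses computation. Section 5 constructs hard multiclass problems. We compare with earlier work in section 6 and conclude in section 7.

## 2 Background and Problem Setup

A *problem* with $L\ge2$ labels consists of two distributions $\mathcal D_S,\mathcal D_T$ on an instance set $\mathcal X$ and a measurable labeling function $f:\mathcal X\to\Delta_L$, where $\Delta_L\subset\mathbb R^L$ is the probability simplex. A *representation of size $N$* is a measurable map $\mathcal R:\mathcal X\to\{1,\dots,N\}$. Its *cells* $A_j=\mathcal R^{-1}(j)$ may be empty.

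We assume that the domains have no atoms. This can always be arranged by attaching an independent uniform random number to each instance, which amounts to allowing randomized representations.

### 2.1 The labeling gap

Write $S_j=\mathcal D_S(A_j)$ and $T_j=\mathcal D_T(A_j)$. The two induced labeling functions are

$$\tilde f_S(j)=\mathrm E_{\mathcal D_S}[f\mid A_j],\qquad \tilde f_T(j)=\mathrm E_{\mathcal D_T}[f\mid A_j].$$

We define the *labeling gap* as their total variation distance, weighted by the harmonic mean of the cell masses:

$$\Gamma(\mathcal R)=\sum_{j:\,S_jT_j>0}\frac{2S_jT_j}{S_j+T_j}\cdot\frac12\big\|\tilde f_S(j)-\tilde f_T(j)\big\|_1. \tag{1}$$

This measures the cost of using a single $\tilde f$. To minimize the sum of its expected distances to $\tilde f_S$ on the source and to $\tilde f_T$ on the target, one follows the heavier domain in each cell. The resulting cost is (1) with weights $\min(S_j,T_j)$, so it lies between $\Gamma/2$ and $\Gamma$.

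We write $\Gamma_L(N)$ for the supremum, over problems with $L$ labels, of the infimum of $\Gamma(\mathcal R)$ over representations of size $N$.

### 2.2 The gap as a covariance

From now on, expectations and probabilities refer to $\mu=(\mathcal D_S+\mathcal D_T)/2$. Let

$$U=\frac{d\mathcal D_T}{d(\mathcal D_S+\mathcal D_T)}\in[0,1]$$

be the probability that an instance came from the target. For a set $A$, put

$$C(A)=\mathrm E\big[(U-\mathrm E[U\mid A])\,f\,1_A\big]=\mu(A)\operatorname{Cov}(U,f\mid A),$$

with $C(A)=0$ if $A$ is null. Substituting $d\mathcal D_T=2U\,d\mu$ and $d\mathcal D_S=2(1-U)\,d\mu$ gives

$$C(A_j)=\frac{S_jT_j}{2(S_j+T_j)}\big(\tilde f_T(j)-\tilde f_S(j)\big),\qquad \Gamma(\mathcal R)=2\sum_j\|C(A_j)\|_1. \tag{2}$$

Covariance formulas of this kind are known in causal inference [5], where $U$ is the propensity score [12]. When treating binary labels on their own, we identify $f$ with the probability of label 1. Then $C$ is a scalar and $\Gamma=4\sum_j|C(A_j)|$.

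The classical way to make (2) small is to stratify [4, 12]. Cutting the range of $U$ into $N$ equal intervals gives $\|C(A_j)\|_1\le\mu(A_j)/(2N)$, and hence $\Gamma\le1/N$.

This order is tight for stratification. Consider the *linear domains*: $\mathcal X=[0,1]$, with source density $2(1-x)$ and target density $2x$. Here $\mu$ is uniform and $U(x)=x$. If $f(x)$ is the fractional part of $Nx$, then strata of equal width, or of equal mass, have gap $1/(3N)$. Exchanging $U$ and $f$ gives the same result for stratification on $f$.

## 3 Bounds on the Labeling Gap

### 3.1 Convexity and duality

We use a theorem of Dvoretzky, Wald and Wolfowitz [6]. For an atomless $\mu$ and a bounded measurable $g:\mathcal X\to\mathbb R^r$, the set

$$\mathcal K=\big\{(\mathrm E[g\,1_{A_j}])_{j\le N}:\ \mathcal R\text{ of size }N\big\}$$

is compact and convex. It is unchanged if the indicators are replaced by arbitrary measurable $\phi_j\ge0$ with $\sum_j\phi_j=1$. We take $g=(1,U,f,Uf)$, so that a point of $\mathcal K$ determines the gap. In particular, our lower bounds also apply to randomized representations.

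**Lemma 1** *Fix $u_1,\dots,u_N\in[0,1]$. For $a=(a_1,\dots,a_N)$ with $a_j\in[-1,1]^L$, let*

$$\psi_a=\min_j\,(U-u_j)\langle a_j,f\rangle.$$

*There is a representation of size $N$ with $\Gamma(\mathcal R)\le4\max_a\mathrm E\psi_a$.*

**Proof:** Let $B_j=\mathrm E[(U-u_j)f\,1_{A_j}]$. For a cell of positive mass,

$$B_j-C(A_j)=(\mathrm E[U\mid A_j]-u_j)\,\mathrm E[f\,1_{A_j}].$$

Since $f$ lies in the simplex, the $\ell_1$ norm of this vector is the absolute value of the sum of the coordinates of $B_j$. Hence $\|C(A_j)\|_1\le2\|B_j\|_1$, and $\Gamma\le4\sum_j\|B_j\|_1$.

The expression $\sum_j\langle a_j,B_j\rangle$ is bilinear in $a$ and the point of $\mathcal K$. By the minimax theorem,

$$\min_{\mathcal R}\sum_j\|B_j\|_1=\max_a\min_{\mathcal R}\sum_j\langle a_j,B_j\rangle=\max_a\mathrm E\psi_a .$$

The last step holds because the inner minimum can be taken separately for each instance. ∎

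### 3.2 Binary labels

Name the labels so that $\mathrm E_{\mathcal D_T}f\ge\mathrm E_{\mathcal D_S}f$, or equivalently $C(\mathcal X)\ge0$. Let $\Gamma^+(\mathcal R)$ be the part of the sum (1) that comes from cells with $\tilde f_T(j)>\tilde f_S(j)$. Our first theorem says that the rest of the sum can be removed at no cost.

**Theorem 1** *For every representation $\mathcal R_0$ of a binary problem, there is a representation $\mathcal R$ of the same size with $\Gamma(\mathcal R)\le\Gamma^+(\mathcal R_0)$.*

**Proof:** Let $A_1^0,\dots,A_N^0$ be the cells of $\mathcal R_0$. Put $v_j=\mathrm E[f\mid A_j^0]$, or $v_j=0$ for a null cell. For $u\in[0,1]^N$ and $\alpha\in[-1,1]^N$, define the cost of sending an instance to cell $j$ as

$$\ell_j=(U-u_j)\big[\alpha_j^+(f-v_j)-\alpha_j^-(f-\mathrm Ef)\big],$$

where $\alpha_j^\pm=\max(\pm\alpha_j,0)$. The total cost $\sum_j\mathrm E[\ell_j1_{A_j}]$ is a linear function on $\mathcal K$ whose coefficients are continuous in $(u,\alpha)$.

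Given $(\xi,u,\alpha)\in\mathcal K\times[0,1]^N\times[-1,1]^N$, let $A_j$ be cells realizing $\xi$. Associate to this triple the set of all $(\xi',u',\alpha')$ such that:

- $\xi'$ minimizes over $\mathcal K$ the total cost defined by $(u,\alpha)$;
- each $u_j'\in[0,1]$ satisfies $\mathrm E[(U-u_j')1_{A_j}]=0$;
- each $\alpha_j'\in[-1,1]$ maximizes $\alpha_j'\,\mathrm E[(U-u_j)f\,1_{A_j}]$.

These conditions depend on the cells only through $\xi$. They define a correspondence from a compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values. By Kakutani's theorem [11], such a correspondence has a fixed point. Let $\mathcal R$ realize it.

The second condition gives $\mathrm E[(U-u_j)(f-c)1_{A_j}]=C(A_j)$ for every constant $c$. With the third, this shows that the total cost of $\mathcal R$ is

$$\sum_j\alpha_jC(A_j)=\sum_j|C(A_j)|=\Gamma(\mathcal R)/4.$$

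By the first condition, no representation costs less. There are two cases.

If some $\alpha_j<0$, compare with the representation that sends every instance to cell $j$. Its cost is $\mathrm E\ell_j=\alpha_jC(\mathcal X)\le0$, so $\Gamma(\mathcal R)=0$.

If every $\alpha_j\ge0$, compare with $\mathcal R_0$. Since $f-v_j$ integrates to zero on $A_j^0$, its cost is $\sum_j\alpha_jC(A_j^0)\le\Gamma^+(\mathcal R_0)/4$. ∎

Simpson's paradox is the situation in which every cell reverses the overall comparison between the domains. In that case $\Gamma^+=0$. So whenever $N$ cells can exhibit the paradox, $N$ cells can also make the two induced labeling functions identical.

**Theorem 2** *For every $N\ge2$,*

$$\frac1{3N^2}\ \le\ \Gamma_2(N)\ \le\ \frac1{3(N-1)^2}.$$

**Proof:** Let $W=U+f\in[0,2]$ and $h=2/(N-1)$. Consider the points $c_j=\theta+(j-1)h$ for $j=1,\dots,N$, with $\theta$ uniform on $[-h/2,h/2]$. Every point of $[0,2]$ has expected squared distance $h^2/12$ from the nearest $c_j$. We can therefore fix $\theta$ so that $\mathrm E\min_j(W-c_j)^2\le h^2/12$.

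Let $\mathcal R_0$ report the $c_j$ nearest to $W$. On each cell,

$$4\operatorname{Cov}(U,f)=\operatorname{Var}(U+f)-\operatorname{Var}(U-f)\le\operatorname{Var}(W).$$

It follows that

$$\Gamma^+(\mathcal R_0)\le\sum_j\mathrm E\big[(W-c_j)^21_{A_j^0}\big]\le\frac1{3(N-1)^2},$$

and theorem 1 gives the upper bound.

For the lower bound, take the linear domains with $f(x)=x$. Among sets of a given length an interval has the least variance, so $C(A)\ge\mu(A)^3/12$. Hence $\Gamma(\mathcal R)\ge\frac13\sum_j\mu(A_j)^3\ge1/(3N^2)$. ∎

Thus a gap of $\varepsilon$ requires about $(3\varepsilon)^{-1/2}$ cells in the worst case, where stratification guarantees it with order $1/\varepsilon$ cells. Asymptotically, no measurable problem is harder than the one in which $U$ and $f$ are both linear.

### 3.3 Any number of labels

**Theorem 3** *For all $L,N\ge2$,*

$$\Gamma_L(N)\le40\,\lfloor N/2\rfloor^{-1-1/(L-1)}.$$

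**Proof:** Put $k=\lfloor N/2\rfloor$ and $q=L-1$. Let $u_1<u_2<\cdots$ list the points $0,1/k,\dots,1$ together with quantiles of $U$ of orders $1/k,\dots,(k-1)/k$. There are at most $2k$ points. Each open interval $I_i=(u_i,u_{i+1})$ has length at most $1/k$ and satisfies $\Pr[U\in I_i]\le1/k$. We apply lemma 1 to these points.

Fix $a$. Note that $\psi_a\le0$ whenever $U$ equals some $u_j$. For each $i$ with $\mathrm E[\psi_a1_{U\in I_i}]>0$, choose an instance $x_i$ with

$$U(x_i)\in I_i,\qquad \psi_a(x_i)\ge\mathrm E[\psi_a\mid U\in I_i]>0.$$

Put $r_i=k\,\psi_a(x_i)$, so that $\mathrm E\psi_a\le k^{-2}\sum_ir_i$.

By the definition of $\psi_a$, the number $\langle a_j,f(x_i)\rangle$ is positive for $j\le i$ and negative for $j>i$. Moreover,

$$\langle a_i,f(x_i)\rangle\ge r_i,\qquad \langle a_{i+1},f(x_i)\rangle\le-r_i,$$

and in particular $r_i\le1$. For chosen indices $i<i'$, testing against $a_{i+1}$ and $a_{i'}$ gives

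$$\|f(x_i)-f(x_{i'})\|_1\ge\max(r_i,r_{i'}).$$

So in the $q$-dimensional affine hull of $\Delta_L$, the open $\ell_1$ balls with centers $f(x_i)$ and radii $r_i/2$ are disjoint. They all lie in one ball of radius $5/2$. Comparing volumes gives $\sum_ir_i^q\le5^q$, and Hölder's inequality gives $\sum_ir_i\le5(2k)^{1-1/q}$. Therefore $\mathrm E\psi_a\le10k^{-1-1/q}$. ∎

In the lower bound of theorem 2, the pair $(U,f)$ lies on a curve. When it has a density, the gap vanishes at a finite size.

**Theorem 4** *Suppose that the law of $(U,f)$ is absolutely continuous with respect to Lebesgue measure on $[0,1]\times\Delta_L$. Then some representation of finite size has $\Gamma(\mathcal R)=0$.*

**Proof:** Take any finite grid $u_1,\dots,u_N$ that contains 0 and 1 and has spacings at most $\delta$. Fix $a$ and $v\in\Delta_L$. The inequalities $(u-u_j)\langle a_j,v\rangle>0$ specify on which side of each grid point $u$ lies, so they confine $u$ to an interval of length at most $\delta$. By Fubini's theorem and absolute continuity,

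$$\Pr[\psi_a>0]\le\eta(\delta), \tag{3}$$

where $\eta(\delta)\to0$ as $\delta\to0$, uniformly in $a$ and the grid.

First choose a grid with $\eta(\delta)<1$. Suppose that for every $j$ there were a nonzero $a_j\in[-1,1]^L$ with $(U-u_j)\langle a_j,f\rangle\ge0$ almost surely. These functions vanish only on null sets, so $\psi_a>0$ almost surely, contradicting (3). Hence some grid point $u_*$ admits no such vector. By compactness of the unit sphere, there is $c>0$ such that

$$\mathrm E\big[\big((U-u_*)\langle b,f\rangle\big)^-\big]\ge c\|b\|_\infty\quad\text{for all }b\in\mathbb R^L.$$

Now choose a grid that contains $u_*$ and has $\eta(\delta)\le c$. Given $a$, let $b$ be its vector at $u_*$. Since $\psi_a\le(U-u_*)\langle b,f\rangle\le\|b\|_\infty$, we have

$$\mathrm E\psi_a^+\le\|b\|_\infty\Pr[\psi_a>0]\le c\|b\|_\infty\le\mathrm E\psi_a^-.$$

Thus $\mathrm E\psi_a\le0$ for every $a$, and lemma 1 finishes the proof. ∎

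This representation determines neither $U$ nor $f$. Yet if $\mathcal D_T\ll\mathcal D_S$, reweighting the source by the finitely many ratios $T_j/S_j$ gives the exact target error of every classifier on the cells.

A useful representation should also permit accurate classification, and this is easy to arrange. Our upper bounds use only that $(U,f)$ is defined on an atomless probability space, so they can be applied within each cell of any given partition. If we first partition by the most likely label, the size grows by a factor of at most $L$ and the bounds on the gap are unchanged. The resulting representation retains the Bayes optimal classifier of both domains.

## 4 Computing the Representation

Suppose that the instance set is finite and that $\mu$, $U$ and $f$ are given. The minimization in lemma 1 is then a linear program: choose probabilities $\phi_j(x)$ of sending instance $x$ to cell $j$ so as to minimize

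$$\sum_j\Big\|\sum_x\mu(x)\,\phi_j(x)\,(U(x)-u_j)\,f(x)\Big\|_1.$$

A randomized representation meeting theorem 3 can therefore be found in polynomial time. For binary labels it has the optimal order $N^{-2}$. The sharp constant in theorem 2 comes from a fixed point, and we do not claim an efficient algorithm for attaining it.

The construction is stable under errors in its inputs. We can write $C(A)$ with either $U$ or $f$ centered. Replacing them in turn by estimates $\hat U\in[0,1]$ and $\hat f\in\Delta_L$ therefore changes $2\sum_j\|C(A_j)\|_1$ by at most $4\mathrm E|U-\hat U|+2\mathrm E\|f-\hat f\|_1$, for every representation.

## 5 Multiclass Examples

One might expect that the rate $N^{-2}$ holds for every $L$ and that theorem 3 is merely wasteful. In this section we show that the exponent does depend on $L$. The examples come from curves whose past and future can be separated by a hyperplane at every time, with an unusually large margin.

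Call a bounded measurable map $y:[0,1]\to\mathbb R^q$ *$\beta$-separated* if there is a bounded map $b:[0,1]\to\mathbb R^q$ with

$$\operatorname{sgn}(t-s)\,\langle b(s),y(t)-y(s)\rangle\ge|t-s|^\beta\quad\text{for all }s,t.$$

**Lemma 2** *If a $\beta$-separated map into $\mathbb R^{L-1}$ exists, then there are $c>0$ and a problem with $L$ labels in which, for every $N$, every representation of size $N$ has gap at least $cN^{-1-\beta}$.*

**Proof:** Use the linear domains. Set $f_i=1/L+\kappa y_i$ for $i<L$ and $f_L=1-\sum_{i<L}f_i$, with $\kappa>0$ small enough that $f\in\Delta_L$. If a cell $A$ has mean $s$, then $\mathrm E[(U-s)1_A]=0$, and so

$$\|b(s)\|_\infty\|C(A)\|_1\ge\kappa\,\mathrm E\big[(U-s)\langle b(s),y(U)-y(s)\rangle1_A\big]\ge\kappa\,\mathrm E\big[|U-s|^{1+\beta}1_A\big].$$

At least half of $[0,1]$ is at distance $1/(4N)$ or more from all the cell means. Summing over the cells proves the lemma. ∎

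Both of our constructions have the form $y=(p,w)$, with $w$ a scalar and $b$ a constant multiple of $(m,1)$. The quantity to estimate is

$$F(s,t)=w(t)-w(s)+\langle m(s),p(t)-p(s)\rangle.$$

### 5.1 Lacunary series

The function $F$ is a vertical displacement in a Heisenberg group. The next lemma was suggested by the vertical curves of Hausdorff dimension greater than two found by Antonelli and Young [2]. We give a direct proof of the inequality we need.

**Lemma 3** *There is a $\beta$-separated map into $\mathbb R^2$ with $\beta=1-1/500$.*

**Proof:** Put $\epsilon=1/500$, $\gamma_k=2^{-k\beta/2}$, and

$$G=\frac12\sum_{k<0}2^{k\epsilon}=\frac1{2(2^\epsilon-1)}>360.$$

For integers $k,l\ge0$, let

$$J_{kl}(t)=\int_0^t2^l\big(\cos2^kx\,\cos2^lx-\tfrac12 1_{k=l}\big)\,dx.$$

The product formula for cosines gives $|J_{kl}|\le3/2$. Hence the following series converge uniformly:

$$p(t)=\sum_{k\ge0}\gamma_k\sin2^kt,\qquad m(t)=\sum_{k\ge0}\gamma_k\cos2^kt,\qquad w(t)=Gt-\sum_{k,l\ge0}\gamma_k\gamma_lJ_{kl}(t).$$

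Fix $s\ne t$ and put $h=t-s$ and $\theta_k=\min(1,2^k|h|)$. Call $k\ge0$ *slow* if $2^k|h|\le1$. Define

$$I_{kl}=\int_s^t(\cos2^kx-\cos2^ks)\,2^l\cos2^lx\,dx.$$

Let $E_{kk}=I_{kk}-2^{k-1}h$ when $k$ is not slow, and let $E_{kl}=I_{kl}$ in every other case. Substitution gives

$$F(s,t)=h\Big(G+\frac12\sum_{k\text{ slow}}2^{k\epsilon}\Big)-\sum_{k,l}\gamma_k\gamma_lE_{kl}. \tag{4}$$

We claim that $|E_{kl}|\le5\theta_k\theta_l$.

- If $l$ is slow, bounding the integrand gives $|I_{kl}|\le2\theta_k\theta_l$.
- If $k$ is slow, integration by parts gives $I_{kl}=\int_s^t(\sin2^lt-\sin2^lx)\,d(\cos2^kx)$, and the same bound follows.
- If neither is slow, then $\theta_k=\theta_l=1$ and $E_{kl}=J_{kl}(t)-J_{kl}(s)-\cos(2^ks)(\sin2^lt-\sin2^ls)$, which is at most 5 in absolute value.

Summing separately over the slow indices and the others,

$$\sum_k\gamma_k\theta_k\le|h|^{\beta/2}\Big(\frac1{1-2^{-(1-\beta/2)}}+\frac1{1-2^{-\beta/2}}\Big)\le7|h|^{\beta/2}.$$

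So the last sum in (4) is at most $245|h|^\beta$ in absolute value.

If $j$ is the largest slow index, the factor multiplying $h$ in (4) equals $G\,2^{(j+1)\epsilon}$, which is at least $360|h|^{-\epsilon}$. Hence $\operatorname{sgn}(h)F(s,t)\ge115|h|^\beta$. ∎

### 5.2 Random projections

With more coordinates we can make $\beta$ small. We start from the known low-rank approximation of the greater-than matrix (see [1]), and we use it at every scale without adding dimensions.

**Lemma 4** *For every integer $n\ge1$ there is a $(10/n)$-separated map into a space of dimension $O(n^3)$.*

**Proof:** Write $i\in\{0,\dots,2^n-1\}$ in binary as $i_1\cdots i_n$. With orthonormal vectors $e_\sigma$ indexed by binary strings, set

$$P_i=\sum_{k=1}^ne_{i_1\cdots i_k},\qquad M_i=\sum_{k=1}^n(1-2i_k)\,e_{i_1\cdots i_{k-1}(1-i_k)}.$$

These vectors have norm $\sqrt n$, and $\langle M_i,P_{i'}\rangle=\operatorname{sgn}(i'-i)$. The Johnson–Lindenstrauss lemma [10] maps any $r$ unit vectors into dimension $O(\eta^{-2}\log r)$ while changing their inner products by at most $\eta$. Taking $\eta=1/(4n)$, we obtain vectors $p_i,m_i$ in dimension $O(n^3)$ with

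$$|\langle m_i,p_{i'}\rangle-\operatorname{sgn}(i'-i)|\le1/4.$$

For each $t\in[0,1]$, fix an expansion $t=\sum_{k\ge0}t_k2^{-n(k+1)}$ in base $2^n$. With $\rho=1/32$, define

$$p(t)=\sum_k\rho^kp_{t_k},\qquad m(t)=\sum_k\rho^km_{t_k},\qquad w(t)=-\sum_{k<l}\rho^{k+l}\langle m_{t_k},p_{t_l}\rangle.$$

Then $F(s,t)=\sum_{k,l}\rho^{k+l}F_{kl}$, where

$$F_{kl}=\begin{cases}\langle m_{s_k},\,p_{t_l}-p_{s_l}\rangle,&k\ge l,\\ \langle m_{s_k}-m_{t_k},\,p_{t_l}\rangle,&k<l.\end{cases}$$

Suppose that $s\ne t$ first differ in digit $j$. Then $F_{kl}=0$ whenever $\min(k,l)<j$. Also $\operatorname{sgn}(t-s)F_{jj}\ge1/2$, and $|F_{kl}|\le5/2$ always. Since $|t-s|\le2^{-nj}$,

$$\operatorname{sgn}(t-s)F(s,t)\ge\rho^{2j}\Big(\frac12-\frac52\big((1-\rho)^{-2}-1\big)\Big)\ge\frac{2^{-10j}}4\ge\frac{|t-s|^{10/n}}4.$$

Taking $b=4(m,1)$ completes the proof. ∎

### 5.3 Results

**Theorem 5** *There are absolute constants $c,c_0>0$, and constants $c_L>0$ depending only on $L$, such that for all $N$,*

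$$\Gamma_3(N)\ge c\,N^{-2+1/500},\qquad \Gamma_L(N)\ge c_L\,N^{-1-c_0L^{-1/3}}.$$

*In each case a single problem gives the bound for every $N$.*

**Proof:** The first bound follows from lemmas 2 and 3. For the second, when $L$ is large, apply lemma 4 with $n$ a sufficiently small multiple of $L^{1/3}$, pad the map with zeros, and use lemma 2. For the finitely many remaining $L$, use the 1-separated map $t\mapsto(t,0,\dots,0)$ and enlarge $c_0$. ∎

The table collects the worst-case bounds. Constant factors are omitted in the last two rows.

| Labels | Lower bound | Upper bound |
|---|---|---|
| $2$ | $1/(3N^2)$ | $1/(3(N-1)^2)$ |
| $3$ | $N^{-1.998}$ | $N^{-3/2}$ |
| $L$ | $N^{-1-O(L^{-1/3})}$ | $N^{-1-1/(L-1)}$ |

## 6 Discussion and Future Work

Johansson, Sontag and Ranganath [9] and Zhao et al. [14] show how a mismatch between labeling functions enters bounds on target error. Our results say how small that mismatch can be made with a representation of given size. Theorem 4 is consistent with Tasche's sufficiency theorem [13], because our representation depends on the target.

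The closest constructions come from causal inference. Propensity and prognostic scores [12, 8] remove the gap by retaining all of $U$ or all of $f$, and subclassification [4] approximates this with finitely many cells. Subclassification on $U$ also reaches order $N^{-2}$ when the regression of $f$ on $U$ is Lipschitz, but theorem 2 needs no such hypothesis. D'Amour and Franks [5] observed that a vanishing conditional covariance is enough to remove bias, and they constructed real-valued scores on this principle in Gaussian models. We use the same principle for finite representations and arbitrary distributions. Our fixed point and minimax arguments are in the spirit of those used for calibrated forecasting [7].

The results also apply to $K$ domains with binary labels. Let $\mu$ be the equal mixture of the domains. The label probability now plays the role of the scalar $U$, and the vector of domain probabilities plays the role of $f$. Expression (2) becomes twice the average, over the domains, of the expected difference between the domain's induced labeling function and the pooled one. Theorems 3, 4 and 5 then hold with $K$ in place of $L$. (In lemma 2, center $y$ so that the domains have equal weight.) So a third domain breaks the quadratic rate just as a third label does.

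Several questions remain. We do not know the exact exponent for any $L\ge3$, nor where its excess over one lies between the orders $L^{-1}$ and $L^{-1/3}$. Our constructions use $U$ and $f$, or estimates of them, and we have not determined the sample complexity of learning a representation with a small gap. Finally, we have not constrained the $\mathcal A$-distance of [3], and its tradeoff with the size and the gap is open.

## 7 Conclusions

We asked how large a representation must be for two domains to share an induced labeling function. For binary labels, $N$ values achieve a gap of $(1+o(1))/(3N^2)$, and this is optimal in the worst case. Under a joint density, finitely many values achieve no gap at all, for any number of labels. In the multiclass worst case, cancellation within cells still improves polynomially on stratification, but the improvement is smaller for three labels than for two, and it tends to zero in the exponent as the number of labels grows.
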